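\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ts}{\T^{\mathrm{s}}}
\newcommand{\Td}{\T^{\mathrm{d}}}
\newcommand{\Acl}{A_{\mathrm{CL}}}
\newcommand{\LHP}{\mathbb{C}^{-}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\poles}{poles}

\begin{document}
\title{Cancelling a Fixed Mode by Arbitrary Decentralized Architectures Can Require Exponential Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
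The theorem of Wang and Davison, as extended to arbitrary information structures, says that static gains determine which modes a decentralized linear time-invariant controller can move. Alavian and Rotkowitz proved this extension constructively, and suggested that their approach could be useful for bounded-input bounded-output (BIBO) stability.

We study BIBO stability of the closed-loop map from reference inputs to outputs, for strictly proper plants. A dynamic controller can cancel a fixed mode from this map without moving it. We show that BIBO stabilization is possible if and only if each unstable fixed mode can be cancelled separately.

Our main result is a lower bound on the cost of cancellation. We give a plant of order $n=3m+1$, for each $m$, whose only unstable mode is a single integrator. For large $m$ and a suitable information structure it is BIBO stabilizable, but only by controllers of order at least $2^{n^{2-o(1)}}$. For these plants the bound is nearly sharp: order $2^{O(n^2)}$ suffices under every structure for which any order does. The lower bound also applies to cancelling a slow mode within an internally stable loop. Finally, deciding BIBO stabilizability is $\exists\R$-hard, and hence NP-hard.
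\end{abstract}

\section{Introduction}
In a decentralized control system, each control input has access to only some of the measurements, so the transfer matrix of the controller must have a given sparsity pattern. This paper asks how large such a controller has to be in order to remove an unwanted pole from the closed-loop response.

Unless stated otherwise, all systems are real, continuous-time, finite-dimensional and linear time-invariant (FDLTI), plants are strictly proper, and controllers are proper.

For internal stability the answer is well understood. Wang and Davison \cite{WD} called a mode \emph{fixed} if no static block diagonal gain moves it, and showed that the fixed modes are the only obstruction to stabilization by dynamic block diagonal controllers. Other patterns can be reduced to this case \cite{PSS}. By the work of Corfmat and Morse \cite{CM}, the order of the controller need not exceed the order $n$ of the plant.

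Alavian and Rotkowitz \cite{AR} treat arbitrary patterns directly. Their contribution has three parts. An induction shows that allowing one more controller entry to be dynamic never changes the fixed modes. A randomly chosen static gain is shown to reveal the modes which are not fixed. An algorithm then moves those modes. They suggest that this direct treatment is likely to help with other types of stability, and name BIBO stability as one. They also point to fixed modes which are stable but undesirable \cite[Remark~23]{AR}.

Both remarks lead to the same question. A fixed mode is always a closed-loop eigenvalue, but it need not be a pole of the map $\Gamma(P,K)$ from reference inputs to outputs on which the arguments of \cite{AR} are built. When can it be cancelled from that map, and at what cost? We take BIBO stability to mean stability of this map. It is weaker than internal stability, and does not require the control signal to be bounded. Requiring all four closed-loop maps to be stable would give nothing new, since for minimal realizations that is internal stability.

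We first show that a mode-by-mode criterion survives: the plant is BIBO stabilizable exactly when each unstable fixed mode can be cancelled by some controller (Theorem~\ref{thm:crit}). The three parts above do not survive. We show this with one family of plants, consisting of $3m$ stable first-order systems coupled by one integrator, so that $n=3m+1$. Only the pattern varies.
\begin{itemize}
\item The induction fails. Cancellation can require $m^2$ dynamic entries (Example~\ref{ex:entries}), while $n^2$ always suffice.
\item Deciding whether the integrator can be cancelled is $\exists\R$-hard (Theorem~\ref{thm:hard}).
\item Among the patterns which allow cancellation, the worst case of the least controller order $q$ satisfies
\[
m^2e^{-c\sqrt{\log m}}\ \le\ \log_2 q\ \le\ c'm^2
\]
for large $m$, where $c,c'$ are absolute constants (Theorem~\ref{thm:main}).
\end{itemize}
The last statement is our main result. Its lower bound also holds for a slow mode in an internally stable loop, and it has a counterpart for approximate cancellation, in which the cost is a doubly exponential gain. Its upper bound is proved for this family only, and not for all plants.

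Hiding a mode by placing a copy of it in the controller is familiar from the internal model principle \cite{FW}. Here a single simple mode can call for exponentially many copies. The closest order lower bound that we know of is due to Stoustrup and Niemann \cite{SN}, who show that the order of a decentralized $H_\infty$ controller may have to diverge as its performance approaches the optimum. We impose no performance level, and measure the order against the size of the plant. Static output feedback stabilization has recently been shown to be NP-hard, and to require gains of very large bit length \cite{Lof,ACNT,Liu}. Those obstructions disappear once a dynamic controller is allowed.

Several ideas in the proofs are borrowed. We reduce cancellation to approximate matrix factorization with fixed supports. Le, Riccietti and Gribonval \cite{LRG1,LRG2} showed that optimal factorization of this kind is NP-hard and that the factors may have to diverge; what we need is the rate of divergence. Repeated squaring is a standard way to force large solutions, and is used for static gains in \cite{ACNT,Liu}. Used directly, it gives order $2^{\Omega(n)}$ here. To reach the exponent $n^{2-o(1)}$ we fold a long chain of squarings into a small pattern, adapting the Ruzsa--Szemer\'edi construction \cite{RS} based on Behrend's sets \cite{Beh}. Bounding an order of approximation by the degree of a curve, as our upper bound does, follows Lehmkuhl and Lickteig \cite{LL}.

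Section~\ref{sec:pre} fixes notation and defines fixed poles. Section~\ref{sec:int} collects what we need about internal stabilization. Section~\ref{sec:main} proves the criterion, the lower bound and the upper bound, in that order. Section~\ref{sec:syn} gives the hardness result and a numerical example, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}
Our notation mostly follows \cite{AR}. The open left half-plane is $\LHP$, and $\Omega$ denotes any half-plane $\{s:\Re(s)<-\alpha\}$ with $\alpha\in\R$. The $i$th unit vector is $\e_i$.

A plant $P$ comes with a realization $(A,B,C)$ of order $n$. A pattern $\S$ is given by a set of admissible index pairs $(i,j)$, and we write $K\in\S$ if all other entries of $K$ vanish. The sets of static and of dynamic controllers are $\Ts\subset\Td$. The \emph{order} of a controller is its McMillan degree, and $A_K$ is the dynamics matrix of a minimal realization.

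With $u=Ky+r$, the map from $r$ to $y$ is
\begin{equation}\label{eq:gamma}
\begin{aligned}
\Gamma(P,K)&=(I-PK)^{-1}P\\
&=C\big(sI-A-BK(s)C\big)^{-1}B,
\end{aligned}
\end{equation}
and it satisfies
\begin{equation}\label{eq:add}
\Gamma(\Gamma(P,K_0),K_1)=\Gamma(P,K_0+K_1).
\end{equation}
Taking a Schur complement shows that the closed-loop dynamics matrix $\Acl(P,K)$ has characteristic polynomial
\begin{equation}\label{eq:char}
\det(sI-A_K)\,\det\big(sI-A-BK(s)C\big).
\end{equation}
The same formula holds for a non-minimal realization of $K$, so passing to a minimal one can only remove closed-loop eigenvalues. The fixed modes are
\[
\Lambda(P,\S)=\bigcap_{D\in\S\cap\Ts}\eig(A+BDC).
\]
By \cite[Theorem~13]{AR}, they are eigenvalues of $\Acl(P,K)$ for every $K\in\S\cap\Td$.

\begin{defn}
The \emph{fixed poles} of $P$ with respect to a pattern $\S$ and a controller type $\T$ are
\[
\Pi(P,\S,\T)=\bigcap_{K\in\S\cap\T}\poles\Gamma(P,K).
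\]
A controller \emph{BIBO stabilizes} $P$ if $\poles\Gamma(P,K)\subset\LHP$.
\end{defn}

Clearly $\Pi(P,\S,\Td)\subseteq\Pi(P,\S,\Ts)\subseteq\Lambda(P,\S)$. The second inclusion is an equality when $(A,B,C)$ is minimal, because static output feedback preserves minimality.

A \emph{Laurent series} is a real formal series in $s$ with finitely many negative powers. We identify rational functions with their expansions at $0$. The series with no negative powers form the ring $\O$. Thus $s\O$ and $1+s\O$ consist of the power series with constant term $0$ and $1$, respectively.

\section{Results on Internal Stabilization}\label{sec:int}
We need the fixed mode theorem together with a bound on the order. The following lemma is essentially known from \cite{CM}, and we include a short proof for arbitrary patterns.

\begin{lem}\label{lem:order}
If $\Lambda(P,\S)\subset\Omega$, then some $K\in\S\cap\Td$ of order at most $n$ gives $\eig\Acl(P,K)\subset\Omega$.
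\end{lem}
\begin{IEEEproof}
Regard $\det(sI-A-BDC)$ as a polynomial in $s$ and the admissible entries of $D$, which we call gains. It is monic in $s$. It has degree at most one in each gain, since each gain multiplies a matrix of rank at most one. Factor it as $f_0(s)f_1\cdots f_t$, where all factors are monic in $s$, and $f_1,\dots,f_t$ are irreducible over $\R$ and each involve a gain. No gain occurs in two factors, and the roots of $f_0$ are fixed modes.

For each $i\ge1$, pick a gain $\kappa$ occurring in $f_i$ and write $f_i=a+\kappa b$. Here $a$ is monic in $s$ of some degree $d_i\ge1$, and $b\neq0$ has lower degree. By irreducibility and Gauss's lemma, $a$ and $b$ are coprime over the field of rational functions in the other gains of $f_i$. Hence some polynomial combination of $a$ and $b$ is a nonzero polynomial in those gains alone. Fix them at real values where it does not vanish. Then $a$ and $b$ become coprime in $\R[s]$.

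Choose a real monic $p_i$ of degree $2d_i-1$ with roots in $\Omega$, and solve $xa+yb=p_i$ with $\deg y<d_i$. Then $x$ is monic of degree $d_i-1$. Replace $\kappa$ by $y/x$, and set any unused gains to zero. Realized entry by entry, this controller has $\sum_i(d_i-1)\le n$ states, and \eqref{eq:char} equals $f_0p_1\cdots p_t$.
\end{IEEEproof}

The next lemma says that once the unwanted fixed modes have been cancelled, the remaining poles are cheap to move.

\begin{lem}\label{lem:finish}
Write $\Lambda=\Lambda(P,\S)$. Suppose that $K_0\in\S\cap\Td$ has order $q$, that its poles lie in $\Omega\cup\Lambda$, and that $\Gamma(P,K_0)$ has no pole in $\Lambda\setminus\Omega$. Then some $K\in\S\cap\Td$ of order at most $n+2q$ satisfies
\begin{equation}\label{eq:goal}
\poles\Gamma(P,K)\subset\Omega,\qquad \eig\Acl(P,K)\subset\Omega\cup\Lambda.
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $H$ be $\Gamma(P,K_0)$ with its closed-loop realization of order $n+q$, and let $H_{\min}$ be a minimal realization.

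Take $\mu\notin\Omega\cup\Lambda$. The polynomial $D\mapsto\det(\mu I-A-BDC)$ is not identically zero on $\S$. Neither is its translate by $K_0(\mu)\in\S$, which is therefore nonzero at some real $D$. By \eqref{eq:char}, $\mu$ is not an eigenvalue of $\Acl(P,K_0+D)=\Acl(H,D)$. Thus $\Lambda(H,\S)\subset\Omega\cup\Lambda$.

By the Kalman decomposition, for every $K_1$ the set $\eig\Acl(H,K_1)$ consists of $\eig\Acl(H_{\min},K_1)$ and the uncontrollable or unobservable modes of $H$. So those modes, and the fixed modes of $H_{\min}$, lie in $\Omega\cup\Lambda$. The fixed modes of $H_{\min}$ are also poles of $\Gamma(P,K_0)$, and hence lie in $\Omega$.

Apply Lemma~\ref{lem:order} to $H_{\min}$ to obtain $K_1$ of order at most $n+q$. By \eqref{eq:add} and the previous paragraph, $K=K_0+K_1$ satisfies \eqref{eq:goal}.
\end{IEEEproof}

\section{Main Result}\label{sec:main}
Section~\ref{sec:crit} shows that fixed modes can be cancelled independently of each other, and introduces our plants. Sections~\ref{sec:lower} and~\ref{sec:upper} bound the order that these plants require from below and from above.

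\subsection{Fixed poles}\label{sec:crit}
We begin with the part of the fixed mode theorem which does extend. Taking $\Omega=\LHP$ gives a criterion for BIBO stabilizability.

\begin{thm}\label{thm:crit}
For any strictly proper plant $P$ and any pattern $\S$, some $K\in\S\cap\Td$ gives $\poles\Gamma(P,K)\subset\Omega$ if and only if $\Pi(P,\S,\Td)\subset\Omega$. In that case $K$ can be chosen to satisfy \eqref{eq:goal} and to have at most $n^2$ nonzero entries.
\end{thm}
\begin{IEEEproof}
Necessity is immediate. For sufficiency, first shrink $\S$ to at most $n^2$ pairs $(i,j)$ without changing the span of the matrices $B\e_i\e_j^TC$. This changes neither the fixed modes nor, by \eqref{eq:gamma}, the fixed poles.

For each $\lambda\in\Lambda(P,\S)\setminus\Omega$, choose $K_\lambda\in\S\cap\Td$ such that $\Gamma_\lambda=\Gamma(P,K_\lambda)$ is analytic at $\lambda$, with $K_{\bar\lambda}=K_\lambda$. By \eqref{eq:add},
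\[
\Gamma(P,K_\lambda+\Delta)=(I-\Gamma_\lambda\Delta)^{-1}\Gamma_\lambda,
\]
which is analytic at $\lambda$ whenever $\Delta$ vanishes there.

Let $R$ be the sum, over these $\lambda$, of the principal part of $K_\lambda$ at $\lambda$. Then $K_\lambda-R$ is analytic at $\lambda$. Entrywise interpolation gives a real proper $Q\in\S$, with all poles at one real point of $\Omega$, such that $Q(\lambda)=(K_\lambda-R)(\lambda)$ for each $\lambda$. For $K_0=R+Q$, each difference $K_0-K_\lambda$ vanishes at $\lambda$. Thus $K_0$ meets the hypotheses of Lemma~\ref{lem:finish}.
\end{IEEEproof}

We now define the plants used in the rest of the paper. Split $\{1,\dots,3m\}$ into three consecutive sets $\V_1,\V_2,\V_3$ of size $m$, and let $\one_k$ be the indicator vector of $\V_k$. The plant $P_m$ is
\begin{equation}\label{eq:plant}
\dot x=-x+\one_3\,\xi+u,\qquad \dot\xi=\one_1^Tx,\qquad y=x,
\end{equation}
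with $x\in\R^{3m}$ and $\xi\in\R$. This realization is minimal and has order $n=3m+1$. It has a simple mode at $0$, and all of its other modes are at $-1$. With $E=\one_3\one_1^T$,
\begin{equation}\label{eq:gm}
\Gamma(P_m,K)=\big((s+1)I-E/s-K\big)^{-1}.
\end{equation}

\begin{ex}\label{ex:entries}
Let the admissible pairs be $\V_3\times\V_1$. Then
\[
\Gamma(P_m,K)=\frac{I}{s+1}+\frac{E/s+K}{(s+1)^2}.
\]
The controller $K=-E/s$ is BIBO stabilizing, but $0$ remains a pole if even one of the $m^2$ admissible entries is static. The inductive step from ``static plus $k$'' to ``static plus $k+1$'' controllers \cite[Theorem~12]{AR} therefore has no analogue for fixed poles. The bound $n^2$ in Theorem~\ref{thm:crit} is also seen to be sharp up to a constant factor.
\end{ex}

The controller in this example has order one. To treat other patterns, we reduce the problem to one about series at $s=0$. Put
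\[
Z(K)=I-E/s-K,
\]
and call a matrix $K$ of Laurent series \emph{cancelling} if $Z(K)$ has an inverse with entries in $\O$.

\begin{lem}\label{lem:local}
A controller $K$ is cancelling if and only if $0$ is not a pole of $\Gamma(P_m,K)$. If $\S$ contains a cancelling matrix of Laurent series whose poles have order at most $d$, then $P_m$ is BIBO stabilized by a controller in $\S$ of order at most $n+6md$.
\end{lem}
\begin{IEEEproof}
If $M^{-1}$ has entries in $\O$ and $\Delta$ has entries in $s\O$, then $(M+\Delta)^{-1}=(I+M^{-1}\Delta)^{-1}M^{-1}$ has entries in $\O$. Taking $\Delta=\pm sI$ and using \eqref{eq:gm} proves the first claim.

For the same reason, deleting all positive powers of $s$ from a cancelling matrix leaves it cancelling. The result $K_0$ is a polynomial of degree at most $d$ in $1/s$, and so is a controller of order at most $3md$. If $0$ is a fixed mode, apply Lemma~\ref{lem:finish} to $K_0$. If it is not, apply Lemma~\ref{lem:order}.
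\end{IEEEproof}

\subsection{Lower bound}\label{sec:lower}
The construction has three steps. We encode equations on the triangles of a graph as a pattern. We then find a long, thin graph whose equations repeatedly double the order of a pole. Last, we fold that graph onto few vertices.

Let $G$ be a tripartite graph with parts $\V_1,\V_2,\V_3$. We use the letters $j\in\V_1$, $l\in\V_2$ and $i\in\V_3$. A \emph{solution} of $G$ assigns a Laurent series $\phi_{il}$ to each edge $il$, and $\psi_{lj}$ to each edge $lj$, such that
\begin{equation}\label{eq:tri}
\sum_{l:\ ilj\text{ is a triangle}}\phi_{il}\psi_{lj}\ \in\ 1+s\O
\quad\text{for every edge } ij.
\end{equation}
We collect these series in matrices $\Phi$ and $\Psi$, with zeros at the non-edges.

If the parts have at most $m$ vertices each, we pad them to size $m$ with isolated vertices. The pattern $\S(G)$ for $P_m$ then has the following admissible pairs:
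\begin{itemize}
\item $(l,j)$ and $(i,l)$, for all edges $lj$ and $il$;
\item $(l,l)$, for all $l\in\V_2$;
\item $(i,j)$, whenever $ij$ is \emph{not} an edge.
\end{itemize}

\begin{lem}\label{lem:graph}
$P_m$ is BIBO stabilizable under $\S(G)$ if and only if $G$ has a solution. Moreover, every cancelling $K\in\S(G)$ gives a solution with $\psi_{lj}=K_{lj}$ and $\phi_{il}\in s\O$.
\end{lem}
\begin{IEEEproof}
Any $K\in\S(G)$ can be written as
\[
K=\begin{bmatrix}0&0&0\\ V&I-X&0\\ W&U&0\end{bmatrix},
\]
with $X$ diagonal. Let $J$ be the $m\times m$ matrix of ones. The matrix $Z(K)$ is invertible exactly when $X$ is, and its inverse is
\begin{equation}\label{eq:inv}
\begin{bmatrix}
I&0&0\\
X^{-1}V&X^{-1}&0\\
W+J/s+UX^{-1}V&UX^{-1}&I
\end{bmatrix}.
\end{equation}

Suppose that $K$ is cancelling, and set
\begin{equation}\label{eq:phipsi}
\Phi=-sUX^{-1},\qquad \Psi=V.
\end{equation}
These have the required supports, and $\Phi$ has entries in $s\O$. The lower left block of \eqref{eq:inv} equals $W+(J-\Phi\Psi)/s$. Since $W_{ij}=0$ on edges, \eqref{eq:tri} follows.

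Conversely, given a solution, take a large integer $d$ and set
\[
X=s^{-2d}I,\qquad V=s^{-d}\Psi,\qquad U=-s^{-d-1}\Phi.
\]
Then $X^{-1}$, $X^{-1}V$ and $UX^{-1}$ have entries in $\O$. The lower left block is again $W+(J-\Phi\Psi)/s$. Its entries at edges lie in $\O$ by \eqref{eq:tri}, and we choose $W$ to make the others zero. So $K$ is cancelling. Lemma~\ref{lem:local} now gives the equivalence.
\end{IEEEproof}

Equations are easier to design than graphs, so we introduce an intermediate language. A \emph{ratio system} has variables $z_g$, partitioned into \emph{groups}. A \emph{term} is a ratio $z_g/z_h$ of variables from one group, where $g=h$ is allowed. Each equation sets a sum of terms equal to $1$, and has at most one term from each group.

An \emph{approximate solution} assigns a nonzero Laurent series to each variable, and a factor $\theta\in1+s\O$ to each occurrence of a term, so that in every equation
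\[
\sum\theta\,z_g/z_h\ \in\ 1+s\O.
\]

The \emph{graph} of a ratio system is defined as follows. The part $\V_2$ is the set of groups. Each of $\V_3$ and $\V_1$ has one copy of every variable and of every equation. A group is joined to both copies of each of its variables, and to both copies of each equation in which it has a term. Write $[p,p']$ for the pair formed by the copy of $p$ in $\V_3$ and the copy of $p'$ in $\V_1$. The remaining edges are
\begin{itemize}
\item $[g,g]$ for each variable $z_g$, and $[e,e]$ for each equation $e$;
\item $[e,g]$ and $[h,e]$ for each term $z_g/z_h$ of each equation $e$.
\end{itemize}

\begin{lem}\label{lem:ratio}
A ratio system has an approximate solution if and only if its graph has a solution. Every solution of the graph gives an approximate solution in which each $\theta z_g/z_h$ equals the product $\phi_{il}\psi_{lj}$ on some triangle.
\end{lem}
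\begin{IEEEproof}
Take a solution of the graph. A copy of a variable has only one neighbor in $\V_2$, namely its group $l$. The edge $[g,g]$ thus gives $\phi_{gl}\psi_{lg}\in1+s\O$, and we set $z_g=\phi_{gl}\ne0$.

Let $z_g/z_h$ be a term of $e$ from group $l$. The edges $[e,g]$ and $[h,e]$ likewise give $\phi_{el}\psi_{lg}\in1+s\O$ and $\phi_{hl}\psi_{le}\in1+s\O$. We have the identity
\begin{equation}\label{eq:theta}
\phi_{el}\psi_{le}=\theta\,\frac{z_g}{z_h},\qquad
\theta=\frac{(\phi_{el}\psi_{lg})(\phi_{hl}\psi_{le})}{\phi_{gl}\psi_{lg}},
\end{equation}
and $\theta\in1+s\O$. Condition \eqref{eq:tri} on the edge $[e,e]$ is now the condition required of equation $e$.

Conversely, an approximate solution gives the solution $\phi_{gl}=z_g$, $\psi_{lg}=1/z_g$, $\phi_{el}=\theta z_g$, $\psi_{le}=1/z_h$.
\end{IEEEproof}

We use the following system $\mathcal R_r$. Its stage $0$ has the groups $\{z\}$ and $\{a_0,c_0\}$, and the equation
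\begin{equation}\label{eq:seed}
\frac{c_0}{a_0}+\frac zz=1.
\end{equation}
For $k=1,\dots,r+1$, stage $k$ has the group $\{a_k,b_k,c_k\}$, and the equations
\begin{equation}\label{eq:chain}
\frac{a_k}{b_k}+\frac{a_{k-1}}{c_{k-1}}=1,\qquad
\frac{b_k}{c_k}+\frac{a_{k-1}}{c_{k-1}}=1.
\end{equation}

\begin{lem}\label{lem:chain}
$\mathcal R_r$ has an approximate solution. In every approximate solution, $w_k=a_k/c_k$ has a pole of order at least $2^k$.
\end{lem}
\begin{IEEEproof}
One approximate solution has all $\theta=1$, $z=c_k=1$, $a_0=1/s$, $b_k=1-a_{k-1}$ and $a_k=b_k^2$.

In any approximate solution, \eqref{eq:seed} gives $1/w_0\in s\O$, so $w_0$ has a pole. If $w_{k-1}$ has a pole of order $d\ge1$, then by \eqref{eq:chain} so do $a_k/b_k$ and $b_k/c_k$. Their product $w_k$ has a pole of order $2d$.
\end{IEEEproof}

The graph of $\mathcal R_r$ spends several vertices on each doubling. However, its unknowns sit on edges, and a graph on $m$ vertices has room for far more than $m$ edges. We would like to identify vertices without merging edges or creating triangles. The next lemma does so almost optimally.

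\begin{lem}\label{lem:fold}
For each integer $w\ge1$ there is a constant $c$ such that the following holds for all large $m$. Let $G$ be a tripartite graph on the vertices $1,\dots,T$, with
\[
T\le m^2e^{-c\sqrt{\log m}},
\]
in which adjacent vertices differ by at most $w$. Then some part-preserving map $f$ sends $G$ onto a tripartite graph with at most $m$ vertices, and is bijective on edges and on triangles.
\end{lem}
\begin{IEEEproof}
We cut $G$ into blocks and lay each block along an arithmetic progression. The common differences come from a Behrend set, which prevents triangles between different blocks.

\emph{Choice of differences.} For an integer $k$, let $h=2^k$ and $b=2wh+1$, and take a prime $\pi$ with $b^k<\pi<2b^k$. Consider the integers with $k$ digits in base $b$, all of them in $\{1,\dots,h\}$. Some set $\mathcal B$ of at least $h^k/(kh^2)$ of these integers has a common sum of squared digits. For $a,a',a''\in\mathcal B$ and $1\le d,d'\le w$,
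\begin{equation}\label{eq:beh}
da+d'a'\equiv(d+d')a''\ (\mathrm{mod}\ \pi)\ \Rightarrow\ a=a'=a''.
\end{equation}
Indeed, neither side has carries, and both are less than $\pi$. So they agree digit by digit, and strict convexity of the Euclidean ball gives \eqref{eq:beh}.

\emph{The map.} Suppose that $T\le\pi|\mathcal B|$. Cut the vertices into consecutive blocks of length $\pi$, the last possibly shorter, and give the blocks distinct elements of $\mathcal B$. Call the first $2w$ vertices of each block \emph{private}, and the others \emph{shared}. Each private vertex gets an image of its own. A shared vertex $p$ in the block of $a$ is sent to
\[
f(p)=\big(\text{part of }p,\ \ p\bmod(3w+1),\ \ ap\bmod\pi\big).
\]
The edges of the image graph are the images of the edges of $G$.

The image has at most $3(3w+1)\pi+2w|\mathcal B|\le2(11w+3)b^k$ vertices. Take the largest $k$ for which this last number is at most $m$. Then $\log_2m=k^2+O(k)$, and
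\[
\pi|\mathcal B|\ \ge\ 2^{2k^2-O(k)}\ \ge\ m^2e^{-c\sqrt{\log m}},
\]
with constants depending only on $w$. This covers the stated range of $T$.

\emph{Three properties.}
\begin{enumerate}
\item[(a)] If $f(p)=f(q)$, and either $|p-q|\le3w$ or $p,q$ lie in one block, then $p=q$. For shared vertices this follows from the second and the third coordinate of $f$, respectively.
\item[(b)] Shared vertices which differ by at most $2w$ lie in one block, because of the private vertices between blocks.
\item[(c)] Let $p,p'$ be shared with $0<|p-p'|\le2w$. If an edge $qq'$ has $f(q)=f(p)$ and $f(q')=f(p')$, then $q=p$ and $q'=p'$.
\end{enumerate}
To prove (c), use (b) to place $p,p'$ in the block of some $a$, and $q,q'$ in the block of some $a'$. The numbers $p'-p$ and $q'-q$ are congruent modulo $3w+1$ and differ by at most $3w$, so they have a common value $d$. Then $ad\equiv a'd$ modulo $\pi$, with $0<|d|<\pi$. Hence $a=a'$, and (a) applies.

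\emph{Edges.} Consider two edges with the same image. If they have a private endpoint, they have it in common, and their other endpoints agree by (a). Otherwise they coincide by (c). So $f$ is injective on edges, and hence on triangles. It remains to lift each triangle of the image.

\emph{Triangles with a private vertex $p$.} The two edges at $f(p)$ lift to edges $pq$ and $pq'$. The third lifts to an edge $tt'$ with $f(t)=f(q)$ and $f(t')=f(q')$. If $q$ and $q'$ are shared, then $tt'=qq'$ by (c). If one of them, say $q$, is private, then $t=q$ and $|t'-q'|\le3w$, so $t'=q'$ by (a).

\emph{Triangles with no private vertex.} Go around the triangle and lift each edge. By (b), the $\nu$th lift lies within the block of some $a_\nu$. Let $d_\nu$ be its signed length, so that $0<|d_\nu|\le w$. The second coordinate of $f$ gives $d_1+d_2+d_3\equiv0$ modulo $3w+1$, so this sum is zero. The third gives $\sum_\nu a_\nu d_\nu\equiv0$ modulo $\pi$. After renumbering, and changing all signs if needed, $d_1,d_2>0$. Now \eqref{eq:beh} shows that the three lifts lie in one block. By (a), they form a triangle.
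\end{IEEEproof}

We can now assemble the lower bound.

\begin{thm}\label{thm:lower}
There is a constant $c$ such that, for all large $m$, there are a pattern $\S_m$ and an integer $r\ge m^2e^{-c\sqrt{\log m}}$ with the following properties.
\begin{enumerate}
\item $P_m$ is BIBO stabilizable under $\S_m$.
\item If $K\in\S_m\cap\Td$ and $0$ is not a pole of $\Gamma(P_m,K)$, then some entry of $K$ has a pole at $0$ of order greater than $2^r$. In particular, $K$ has order greater than $2^r$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Each stage of $\mathcal R_r$ contributes at most $11$ vertices to its graph, and edges join only equal or consecutive stages. Number the vertices stage by stage. Lemma~\ref{lem:fold} then applies with $w=21$ and $T\le11(r+2)$. After enlarging $c$, it allows an $r$ of the stated size. Let $G$ be the folded graph, and put $\S_m=\S(G)$.

The folding preserves parts and is bijective on edges and triangles, so the two graphs have the same equations \eqref{eq:tri}. Part 1 follows from Lemmas~\ref{lem:graph}, \ref{lem:ratio} and~\ref{lem:chain}.

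For part 2, $K$ is cancelling by Lemma~\ref{lem:local}. Take the solution given by Lemma~\ref{lem:graph}. The ratio $w_r$ is a term in stage $r+1$. By Lemmas~\ref{lem:ratio} and~\ref{lem:chain}, some product $\phi_{il}K_{lj}$ therefore has a pole of order at least $2^r$. Since $\phi_{il}\in s\O$, the pole of $K_{lj}$ has greater order.
\end{IEEEproof}

A loop which hides an unstable fixed mode is never internally stable. The following corollary shows that this is not the source of the bound.

\begin{cor}\label{cor:slow}
The plant $\tilde P(s)=P_m(s+1)$ is stable, with a simple mode at $-1$ and all other modes at $-2$. Some internally stabilizing $K\in\S_m\cap\Td$ places all poles of $\Gamma(\tilde P,K)$ in $\Re(s)<-1$. Every such controller has order greater than $2^r$.
\end{cor}
\begin{IEEEproof}
By Theorems~\ref{thm:lower} and~\ref{thm:crit}, $P_m$ has a BIBO stabilizing controller in $\S_m$ with closed-loop eigenvalues in $\LHP\cup\{0\}$. Replacing $s$ by $s+1$ moves all poles and eigenvalues left by one, and preserves patterns and orders. This gives existence, and it also carries over the lower bound.
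\end{IEEEproof}

Asking only for attenuation does not make the problem cheap either. The next statement concerns a single frequency, so it applies to the frequency response of any LTI controller, rational or not.

\begin{cor}\label{cor:gain}
Let $s\ne0$ be a complex number, and let $K\in\S_m$ be a complex matrix. Suppose that the inverse in \eqref{eq:gm} exists and has spectral norm at most $\gamma$, where $\gamma|s|\le1/100$. Then some entry of $K$ has modulus at least
\[
(48\gamma|s|)^{-2^r}\ >\ 2^{2^r}.
\]
\end{cor}
\begin{IEEEproof}
Put $\eta=2\gamma|s|\le1/50$. The matrix $Z(K)^{-1}=\Gamma(I-s\Gamma)^{-1}$ has norm at most $2\gamma$. Define numbers $\phi_{il},\psi_{lj}$ by \eqref{eq:phipsi}. By \eqref{eq:inv}, $|\phi_{il}|\le\eta$, and each sum in \eqref{eq:tri} is within $\eta$ of $1$. Define the variables as in Lemma~\ref{lem:ratio}. Each factor in \eqref{eq:theta} then has $|\theta-1|\le4\eta$.

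Equation \eqref{eq:seed} gives $|\theta/w_0|\le5\eta$, so $|w_0|\ge1/(6\eta)>8$. If $|w_{k-1}|\ge8$, then \eqref{eq:chain} shows that $|a_k/b_k|$ and $|b_k/c_k|$ are both at least
\[
\frac{(1-4\eta)|w_{k-1}|-1-\eta}{1+4\eta}\ \ge\ \frac{|w_{k-1}|}{2}.
\]
Hence $|w_k|/4\ge(|w_{k-1}|/4)^2$, and $|w_r|\ge4(24\eta)^{-2^r}$ by induction. Finally, $\theta w_r=\phi_{il}K_{lj}$ on some triangle, with $|\theta|\ge1/4$ and $|\phi_{il}|\le1$.
\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm:lower} also gives an example with the diagonal pattern of \cite{WD}, the same plant order, and $O(n^2)$ scalar channels. Give each admissible $(i,j)$ a channel which measures $y_j$ and adds to $u_i$. For each $i$, add one channel which adds to $u_i$ and measures zero, and one which measures $y_i$ and acts on nothing. The new closed-loop map is $\Gamma(P_m,K)$ with repeated and zero rows and columns added, so it has the same poles.
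\end{rem}

\subsection{Upper bound}\label{sec:upper}
We now show that no pattern is much worse for $P_m$ than $\S_m$. The tool is the quantitative curve selection lemma of Basu and Roy.

\begin{lem}\label{lem:curve}
Let $\mathcal X\subset\R^k$ be a semialgebraic set defined by polynomials of degree at most $\delta$, and let $x_0$ lie in its closure. There is a continuous semialgebraic path $x:[0,t_0)\to\R^k$ with $x(0)=x_0$ and $x(t)\in\mathcal X$ for $t>0$, whose image has a Zariski closure of degree at most $O(\delta)^{4k+3}$.
\end{lem}
\begin{IEEEproof}
This is \cite[Theorem~4]{BR}.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
If $P_m$ is BIBO stabilizable under a pattern $\S$, then some BIBO stabilizing controller in $\S$ has order $2^{O(m^2)}$. The implied constant is absolute.
\end{thm}
\begin{IEEEproof}
We express cancellation as a statement about the closure of a set which does not involve $s$. A curve of low degree in that set will then give a new controller.

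By Lemma~\ref{lem:order}, we may assume that $0$ is a fixed mode. For a static gain $D$, put $M=(s+1)I-D$. The closed-loop characteristic polynomial is
\begin{equation}\label{eq:static}
s\det M-\one_1^T\adj(M)\one_3.
\end{equation}
Give all admissible entries of $D$ the same small positive value. Since \eqref{eq:static} vanishes at $s=0$, we get $\sum_{k\ge0}\one_1^TD^k\one_3=0$. So the digraph with an arc $j\to i$ for each admissible $(i,j)$ has no path from $\V_3$ to $\V_1$. List last the indices which can be reached from $\V_3$, including $\V_3$ itself. Then every $K\in\S$, and $E$, have the forms
\[
K=\begin{bmatrix}K_a&0\\K_c&K_b\end{bmatrix},\qquad
E=\begin{bmatrix}0&0\\E_c&0\end{bmatrix}.
\]
Thus $K$ is cancelling if and only if the three matrices
\begin{equation}\label{eq:three}
\begin{gathered}
R_a=(I-K_a)^{-1},\qquad R_b=(I-K_b)^{-1},\\
R_b(K_c+E_c/s)R_a
\end{gathered}
\end{equation}
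exist and have entries in $\O$.

Let $\mathcal X$ be the set of real tuples $(\epsilon,F,R_a,R_b,Y)$, with $\epsilon>0$ and with $F\in\S$ partitioned like $K$, which satisfy
\begin{equation}\label{eq:X}
\begin{gathered}
R_a(\epsilon I-F_a)=\epsilon I,\qquad R_b(\epsilon I-F_b)=\epsilon I,\\
R_b(F_c+\epsilon E_c)R_a=\epsilon Y.
\end{gathered}
\end{equation}
These equations have degree at most $3$ in $O(m^2)$ variables.

Take a BIBO stabilizing $K$ and a large integer $N$. For small real $s>0$, set $\epsilon=s^N$, $F_a=\epsilon K_a$, $F_b=\epsilon K_b$ and $F_c=\epsilon sK_c$. Take $R_a,R_b$ from \eqref{eq:three}, and let $Y$ be $s$ times the third matrix there. This is a point of $\mathcal X$. As $s\to0$ it tends to a point $x_0$ at which $\epsilon=0$ and $Y=0$.

Apply Lemma~\ref{lem:curve} at $x_0$. The resulting path lies on a curve of degree $2^{O(m^2)}$. Near its start $\epsilon$ is strictly increasing, so we can use $\epsilon$ as the parameter. The other coordinates are then convergent real Puiseux series in $\epsilon$, with nonnegative exponents. Let $d$ be the least common denominator of those exponents. With $\epsilon=\tau^d$, the path is a power series $x(\tau)$.

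Since $d$ is minimal, the $d$ points $x(\zeta\tau)$ with $\zeta^d=1$ are distinct for all small $\tau\ne0$. They lie on the complex curve and on the hyperplane $\epsilon=\tau^d$. Only finitely many of these hyperplanes contain a component of the curve. Hence $d$ is at most its degree.

Now rename $\tau$ as $s$, and define new matrices of Laurent series
\[
K_a=\frac{F_a(s)}{s^d},\quad K_b=\frac{F_b(s)}{s^d},\quad K_c=\frac{F_c(s)}{s^{d+1}}.
\]
By \eqref{eq:X}, the matrices \eqref{eq:three} are $R_a(s)$, $R_b(s)$ and $Y(s)/s$. All have entries in $\O$, because $Y(0)=0$. We have found a cancelling matrix in $\S$ with poles of order at most $d+1$, and Lemma~\ref{lem:local} finishes the proof.
\end{IEEEproof}

The two bounds together give our main result.

\begin{thm}\label{thm:main}
For each pattern under which $P_m$ is BIBO stabilizable, take the least order of a BIBO stabilizing controller, and let $q(m)$ be the largest of these numbers. There are constants $c,c'$ such that, for all large $m$,
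\[
m^2e^{-c\sqrt{\log m}}\ \le\ \log_2q(m)\ \le\ c'm^2.
\]
\end{thm}
\begin{IEEEproof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{IEEEproof}

\section{Hardness of Synthesis and Numerical Example}\label{sec:syn}
By Theorem~\ref{thm:lower}, no algorithm can always write down a state-space realization of a BIBO stabilizing controller in polynomial time. One might still hope for an efficient existence test, like the random static gain which finds the fixed modes \cite[Remark~15]{AR}. We show that this is unlikely. Recall that $\exists\R$ is the class of problems which reduce in polynomial time to the real solvability of integer polynomial equations, and that it contains NP.

\begin{thm}\label{thm:hard}
Given a $3m\times3m$ pattern $\S$, it is $\exists\R$-hard to decide whether $P_m$ is BIBO stabilizable under $\S$.
\end{thm}
\begin{IEEEproof}
It is $\exists\R$-complete to decide whether a system of equations of the forms $t=1$, $t+t'=t''$ and $tt'=1$ has a solution with all variables in $[1/2,2]$ \cite{AAM}. Substitute $t=(2+3x)/4$ for each variable, clear denominators, and add the squares of the residuals. The question becomes whether an integer polynomial $F$, given by a formula of linear size, has a zero with all variables in $[0,2]$. By Lemmas~\ref{lem:graph} and~\ref{lem:ratio}, it suffices to encode this in polynomial time as a ratio system.

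We store each value as a ratio in a group of its own. An input is the ratio of a new group with two variables. Given stored values $p$ and $q$, a new group $\{a,b\}$ stores $a/b=1$, $1-p$ or $1-p-q$ through the equation
\[
a/b=1,\qquad a/b+p=1,\qquad\text{or}\qquad a/b+p+q=1.
\]
In the last case $p$ and $q$ must be in different groups, which we can arrange by making the copy $1-(1-p)$. A new group $\{a,b,c\}$ stores $a/c=(1-p)(1-q)$ through the equations
\[
a/b+p=1,\qquad b/c+q=1.
\]
These operations generate sums, differences and products, so we can store $F$. Add the equation $F+z/z=1$, where $\{z\}$ is a new group. For each input $x$ of $F$, introduce a further input $y$, store $(1-x)^2$ and $(1-y)^2$ by one product operation each, and add the equation
\begin{equation}\label{eq:circle}
(1-x)^2+(1-y)^2=1.
\end{equation}

Suppose that $F$ has a zero in the box. Choose each $y$ to satisfy \eqref{eq:circle}, and evaluate all of the ratios $a/b$ and $b/c$ as real numbers. Replace each of them which is zero by $s$. This determines nonzero variables, up to a scale in each group, and all equations hold modulo $s\O$.

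Conversely, take an approximate solution. If $x$ has a pole, both factors of the stored value $(1-x)^2$ have the same leading term as $-x$. That value then has a pole with a positive leading coefficient. If $x\in\O$, the value lies in $\O$. The same holds for $y$. The factors $\theta$ do not change leading terms, so poles cannot cancel in \eqref{eq:circle}. Hence all inputs lie in $\O$, and by induction so do all of the ratios above. Their constant terms satisfy the equations exactly. By \eqref{eq:circle}, each $x(0)$ lies in $[0,2]$, and $F$ vanishes at these values.
\end{IEEEproof}

The lower bound is already severe at moderate sizes, even without folding.

\begin{ex}
The graph $G$ of $\mathcal R_r$ has parts of sizes $5r+9$, $r+3$ and $5r+9$. Take $r=30$ and $m=159$, so that $P_m$ has $478$ states. The proof of Theorem~\ref{thm:lower}, applied to $G$ itself, shows that $P_m$ is BIBO stabilizable under $\S(G)$, and that every controller which achieves this has more than $2^{30}>10^9$ states.

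Now admit one more pair $(j,i)$, with any $j\in\V_1$ and $i\in\V_3$. For $D=-\e_j\e_i^T$, the polynomial \eqref{eq:static} equals
\[
(s+1)^{3m-2}\,(s^3+2s^2+s+1),
\]
whose roots lie in $\LHP$. With this single additional link, a static gain stabilizes the plant internally.
\end{ex}

\section{Conclusion}\label{sec:conc}
We examined how far the results of \cite{AR} extend from internal stability to BIBO stability of the map from references to outputs. For strictly proper plants, a mode-by-mode criterion remains valid once fixed modes are replaced by fixed poles. Static controllers no longer determine the answer, and deciding it is $\exists\R$-hard. For the plants $P_m$, the worst-case order over all patterns lies between $2^{n^{2-o(1)}}$ and $2^{O(n^2)}$, whereas order $n$ suffices whenever internal stabilization is possible.

Two questions remain. We do not know whether the $o(1)$ can be removed. We also do not know whether the upper bound holds for all plants, since our proof relies on a block triangular form which lets the frequency variable be scaled out.

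\end{document}
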